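# Skipping Precision: Exact Two-Level Competitive Ratios and a Tight Deterministic Bound for Many Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact sampler can find its token by shrinking score intervals until one lies above all the others. Each read has a price, and precision levels may be skipped. With two levels whose prices are in ratio 1:4, the PhotoFinish analysis shows that the best deterministic policy pays $5/2$ times the cheapest certificate. We give a randomized policy with ratio $27/14$ against an oblivious adversary and prove it optimal. More generally, for two levels with prices common to all rows, we determine the optimal deterministic and randomized ratios at every price ratio. Neither depends on the number of rows. We then allow any number of levels and row-dependent prices. The worst-case deterministic ratio becomes exactly $8$, and randomization achieves less than $4.86$. All results concern access cost under arbitrary nested intervals.

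## 1 Introduction

A cheap read of an output row may settle its comparison with the other tokens. If it does not, the sampler pays for a better read and the first payment is lost. The sampler must also choose between raising the favorite's lower bound and lowering the upper bounds of its rivals. *How much must a policy lose by making these two choices online?*

PhotoFinish (Anonymous, 2027) answers this for one setting. Each row offers a low read of price $\rho$ and a full read of price $1$. Its reference policy has ratio $2(1+\rho)$, and its Theorem 3 shows that no deterministic policy does better at $\rho=1/4$. This leaves open randomized policies, other prices, and additional levels.

We solve the two-level problem with common prices (Theorem 3). At $\rho=1/4$, the optimal randomized ratio against an oblivious adversary is $27/14<2$. The bound $2(1+\rho)$ is optimal for deterministic policies precisely when $\rho\le1/2$. At every price ratio, the hardest instances have just two competing rows.

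With many levels, additional rows do make the problem harder. Two rows always admit deterministic ratio $27/4$. Over all numbers of rows and levels and all prices, the optimal deterministic ratio is $8$, while a randomized policy stays below $4.86$ (Theorem 4). Every policy ends with a certificate, so its coins affect only the cost and never the sampled token.

## 2 Certifying a winner with skippable reads

We use the interval model of Anonymous (2027), extended to $K$ skippable levels.

**Reads.** Each of $V\ge2$ rows has a hidden score $z_i$ and closed intervals
$$[L_i^0,U_i^0]\supseteq[L_i^1,U_i^1]\supseteq\dots\supseteq[L_i^K,U_i^K]=\{z_i\}.$$
In sampling, $z_i$ is the logit plus its fixed Gumbel noise. The prices and the level-$0$ intervals are known. Reading row $i$ at level $k$ reveals that interval and costs $c_{i,k}$, regardless of earlier reads, where $0=c_{i,0}<c_{i,1}<\dots<c_{i,K}$.

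We write $L_i,U_i$ for the endpoints at the row's current level. Endpoints of different rows are compared by value and then by row index, so they never tie. Our upper bounds do not assume that a read discloses the coarser intervals. Our lower bounds hold even if it does.

**Certificates.** A level vector $(k_i)$ is a *certificate* if some row $w$ has $L_w^{k_w}>U_i^{k_i}$ for all $i\ne w$. Let $\mathrm{OPT}$ be the least value of $\sum_i c_{i,k_i}$ over certificates. A policy has *ratio* $\lambda$ if it always stops with a certificate and has expected cost at most $\lambda\,\mathrm{OPT}$ on every instance. The instance is fixed before the policy tosses any coins, and there is no additive term.

For the analysis, assume $\mathrm{OPT}>0$ and fix an optimal certificate $(k_i)$ with winner $w$. The other rows are *losers*. Row $i$ is *needed* if $k_i\ge1$.

**Top row and leader.** The *top* row has the largest current upper endpoint. The *leader* has the largest current lower endpoint. The *rivals* of the leader $a$ are the rows $i\ne a$ with $U_i>L_a$. Let $a_0$ be the initial leader and $S_0$ its initial set of rivals.

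**Lemma 1 (Forced reads).**

(a) A loser with $U_i>L_w^{k_w}$ is at a level below $k_i$. This applies to any loser that is on top.

(b) Once $w$ is at level $k_w$ or deeper, it is the leader.

(c) Only $a_0$ can be the leader while at level $0$.

(d) An exact top row is certified, and an exact row is never a rival.

*Proof.* Part (a) follows from nesting and $U_i^{k_i}<L_w^{k_w}$. A loser on top has $U_i>U_w\ge L_w^{k_w}$. For (b), $L_w\ge L_w^{k_w}>U_i^{k_i}\ge L_i$ for every loser. Part (c) holds because lower endpoints never decrease. Part (d) holds because an exact row has $L_i=U_i$. ∎

**Funding two rows.** Several of our policies share one form. Give each row an account, initially zero, and a list fixed before the run. The list says which level to read when the account reaches a given balance. It eventually reaches level $K$, and the reads due by any balance cost at most that balance.

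Until a certificate appears, credit the top row at rate $\sigma\ge1$ and the row with the second largest upper endpoint at rate $1$. Perform reads as they fall due. Let $T_i$ be the first balance at which the list of row $i$ reaches level $k_i$ or deeper, with $T_i=0$ if $k_i=0$. Put $Z=\sum_{i\ne w}T_i$.

**Lemma 2 (Funding bound).** At termination, the losers' balances sum to at most $Z+T_w/\sigma$, and the winner's balance is at most $\max\{T_w,\sigma Z\}$. In particular, for $\sigma=1$ the cost is at most $2\sum_iT_i$.

*Proof.* Call a loser *active* while $U_i>L_w^{k_w}$. By Lemma 1(a), an active loser has balance below $T_i$. The winner and the active losers have larger upper endpoints than all inactive losers.

While some loser is active, only active losers and $w$ are therefore credited, and at least one active loser is. During this period the losers receive at most $Z$. The period lasts at most $Z$, so $w$ receives at most $\sigma Z$.

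Afterwards $w$ stays on top, and the run ends by the time its balance is $T_w$. This second period lasts at most $T_w/\sigma$, and the losers receive credit at total rate $1$. ∎

## 3 What does one cheap level buy?

Let $K=2$. Every row offers a *low* read of price $c_1=\rho$ and a *full* read of price $c_2=1$.

**Theorem 3 (Optimal two-level ratios).** For every $V\ge2$ and $0<\rho<1$, the least ratio of a deterministic policy is
$$D(\rho)=\min\Big\{2+2\rho,\ \max\{1+1/\rho,\ 2+\rho\},\ 2/\rho\Big\}.$$
The least ratio of a randomized policy against an oblivious adversary is
$$R(\rho)=\begin{cases}\dfrac32+\dfrac{2\rho(1-\rho)}{1-\rho+2\rho^2},&\rho\le1/2,\\[3mm]\dfrac{3}{2(1-\rho+\rho^2)},&\rho\ge1/2.\end{cases}$$

Table 1. Two-level guarantees.

| $\rho$ | PhotoFinish bound $2(1+\rho)$ | Optimal deterministic | Optimal randomized |
|---|---|---|---|
| $1/8$ | $9/4$ | $9/4$ | $101/58$ |
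| $1/4$ | $5/2$ | $5/2$ | $27/14$ |
| $1/2$ | $3$ | $3$ | $2$ |
| $3/4$ | $7/2$ | $8/3$ | $24/13$ |

The lower bounds come from four instances on two rows. The main work is to match the randomized bound with arbitrarily many rows. By Lemma 1(a), a loser on top must be refined in any case, so the danger lies in overpaying for the winner. We let each needed loser contribute toward that overpayment. Appendix A contains the full proof.

**The policy for a cheap low read.** Suppose $\rho<1/2$ and $|S_0|\ge2$. Define
$$r=\min\{R(\rho)-1,1\},\quad s=r\rho,\quad d=r-\rho,\quad u=\frac{(2r-1)\rho}{1-\rho},\quad \delta=(1-u)\rho. \tag{1}$$
For $m\ge2$, put
$$x_m=[1+\delta-ms]_+,\qquad y_m=[1+\delta-(m-1)s-d]_+. \tag{2}$$

Before reading a leader $a$ in full, the policy may *probe* its rivals in the hope of excluding them all. A rival $i$ is *easy* if $U_i^1<L_a^1$ and *hard* otherwise. Replies obtained in a probe are cached, so no read is paid for twice. They do not change the *recorded* levels, which determine the top row, the leader, and the rivals.

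> **Algorithm 1. Probe before paying in full**
>
> While the recorded levels are not a certificate, let $a$ be the top row.
>
> 1. If $a$ is not the leader, advance it by one level.
> 2. If $a$ is the leader at level $0$, toss a coin. Read it in full with probability $u$, and read it low otherwise.
> 3. If $a$ is the leader at level $1$, run Probe($a$). Return $a$ on success. Otherwise read $a$ in full.
>
> **Probe($a$)**
>
> 1. Let $S$ be the set of rivals and $m=\max\{|S|,2\}$. If $|S|=1$, add a free, easy dummy to obtain a list of length $m$.
> 2. Draw $\tau$ uniformly from $[0,1-u)$ if $a$ tossed the coin, and from $[0,1)$ otherwise. Fail if $\tau\ge x_m$.
> 3. Read the listed rows low in uniformly random order, passing over easy rows.
> 4. At the first hard row $i$, fail if $\tau\ge y_m$. Otherwise read $i$ in full, and fail if $z_i>L_a^1$.
> 5. Fail at a second hard row. Succeed if the list is exhausted.

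A successful probe excludes every rival and so yields a certificate. The values $x_m,y_m$ are chosen so that the rivals can pay for an unnecessary full read of $a$. If that read was necessary, $a$ can instead pay for the probe.

## 4 The price of many levels

Additional levels create a separate guessing problem in each row: the policy does not know which level will suffice. The loss remains bounded, however many levels there are.

**Theorem 4 (Arbitrarily many levels).**

(a) For all $V$, $K$, and row-dependent prices, there is a deterministic policy of ratio $8$.

(b) For every $\lambda<8$, there are $V$ and $K$ for which no deterministic policy has ratio $\lambda$, even with common prices $c_{i,k}=k$.

(c) For all $V$, $K$, and row-dependent prices, there is a randomized policy whose ratio against an oblivious adversary is at most
$$\frac{3}{\ln3}\left(1+\sqrt{\frac{2}{3\ln 3}}\right)<4.86.$$

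Part (a) combines Lemma 2 with doubling. Part (c) uses independently shifted budgets and credits the top row faster than the second. Part (b) shows that the factor $2$ for choosing a row and the factor $4$ for choosing a level can be forced together. The proofs are in Appendix B.

**Two rows are not enough.** When $V=2$, assign the budgets $(3/2)^j$, $j\in\mathbb Z$, alternately to the two rows. Each budget buys the deepest affordable new level, if there is one. A level of price $c$ is reached by a budget below $9c/4$, and the total spent by then is below $27c/4$. This round-robin schedule, familiar from contract scheduling (López-Ortiz et al., 2014), has ratio $27/4$. The lower bound in (b) therefore has to use more rows. It sets one favorite against a crowd whose members are released one at a time.

## 5 Related work

**Queries under uncertainty.** The closest result is Theorem 3 of Anonymous (2027). We take its model, its bound $2(1+\rho)$, and the initial intervals of its lower bound. Querying the most optimistic interval goes back to Kahan (1991). Gupta et al. (2011) obtain ratio $2$ for selection with successive interval replies by using witness pairs, and they mention precision-dependent prices as an untreated variant. Halldórsson & de Lima (2021) handle weighted replies for sorting by local ratio. Lemma 2 is a variant of this pair argument with unequal rates.

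**Randomized querying.** With exact replies, randomization is known to beat ratio $2$ for spanning trees (Megow et al., 2015) and sorting (Halldórsson & de Lima, 2021). Those models have no intermediate level to skip. Our probe borrows the rent-or-buy principle of randomizing the time of an expensive purchase (Karlin et al., 1994).

**Bidding and sampling.** Guessing a sufficient level for one row is online bidding, whose optimal deterministic and randomized ratios are $4$ and $e$ (Chrobak et al., 2006). Doubling and shifted geometric budgets are standard there. Lemma 6 adapts the deterministic lower-bound argument that those authors credit to Azar. Zhang (2026) studies exact sampling from interval weights with exact queries and limited rounds. That work requires only the correct output distribution, whereas we certify the winner for fixed noise.

## 6 Discussion

For two levels with common prices, Theorem 3 gives the exact cost of not knowing the certificate. Randomization strictly helps at every price ratio.

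The many-level picture is less complete. The value $8$ is a worst case over prices, and we do not determine the optimum for each individual price list. We also do not determine the optimal randomized constant. It is below $4.86$, and it is at least $e$, because one uncertain row facing one exact row encodes online bidding (Chrobak et al., 2006, Theorem 4). Our bounds count read prices only and make no claim about GPU latency.

## A Two-level proofs

Write $R=R(\rho)$ and $c_0=0$. When proving a ratio $\lambda$, we give row $i$ the *allowance* $\lambda c_{k_i}$. Its *slack* is its allowance minus the expected cost charged to it. It suffices to show that the total slack is nonnegative.

### A.1 Lower bounds

Start two rows at $[0,3]$ and $[1,4]$, and make all other rows exact with score $-1$. Call $0.5$ and $3.5$ the respective *extreme* scores of the two rows.

For either row $i$ and $k\in\{1,2\}$, define instance $(i,k)$ as follows. Row $i$ has its extreme score, revealed exactly from level $k$ onward. The other row has score $2$. All remaining low replies repeat the initial interval. A certificate exists exactly when row $i$ reaches level $k$, so $\mathrm{OPT}=c_k$.

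Follow a deterministic policy while low reads repeat the initial interval and full reads return $2$. No certificate appears before the second full read. Discard repeated reads, reads of the padding rows, and low reads of a row already read in full. This leaves a *schedule*.

Let $T(i,k)$ be the schedule's cumulative cost when row $i$ first reaches level $k$ or deeper. The policy pays at least $T(i,k)$ on instance $(i,k)$. Name the first row read $X$ and the other $Y$, and use subscripts for levels. Table 2 lists every schedule, with $A$ and $B$ the averages of $T(\cdot,1)$ and $T(\cdot,2)$ over the two rows.

Table 2. All two-row schedules.

| | Schedule | $T(\cdot,1)$ | $T(\cdot,2)$ | $A$ | $B$ |
|---|---|---|---|---|---|
| 1 | $X_1Y_1$, then both full reads | $\rho,\ 2\rho$ | $1+2\rho,\ 2+2\rho$ | $3\rho/2$ | $3/2+2\rho$ |
| 2 | $X_1Y_2X_2$ | $\rho,\ 1+\rho$ | $1+\rho,\ 2+\rho$ | $1/2+\rho$ | $3/2+\rho$ |
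| 3 | $X_2Y_2$ | $1,\ 2$ | $1,\ 2$ | $3/2$ | $3/2$ |
| 4 | $X_2Y_1Y_2$ | $1,\ 1+\rho$ | $1,\ 2+\rho$ | $1+\rho/2$ | $3/2+\rho/2$ |
| 5 | $X_1X_2Y_2$ | $\rho,\ 2+\rho$ | $1+\rho,\ 2+\rho$ | $1+\rho$ | $3/2+\rho$ |
| 6 | $X_1X_2Y_1Y_2$ | $\rho,\ 1+2\rho$ | $1+\rho,\ 2+2\rho$ | $(1+3\rho)/2$ | $(3+3\rho)/2$ |

**Deterministic policies.** Schedules 1 and 6 have ratio at least $2+2\rho$. Schedules 2, 4, and 5 have ratio at least $\max\{1+1/\rho,2+\rho\}$. Schedule 3 has ratio at least $2/\rho$. This proves the lower bound $D(\rho)$.

**Randomized policies.** The pair $(A,B)$ of schedule 4 is the midpoint of those of schedules 2 and 3. The pairs of schedules 5 and 6 are coordinatewise at least that of schedule 2. Checking schedules 1, 2, and 3 therefore shows that every schedule satisfies
$$2\rho A+(1-\rho)B\ge\frac{3+\rho+2\rho^2}{2},\qquad \rho A+(1-\rho)B\ge\frac32.$$
A randomized policy of ratio $\lambda$ induces a random schedule with $\mathbb EA\le\lambda\rho$ and $\mathbb EB\le\lambda$. Hence
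$$\lambda\ge\frac{3+\rho+2\rho^2}{2(1-\rho+2\rho^2)}\quad\text{and}\quad\lambda\ge\frac3{2(1-\rho+\rho^2)}.$$
These are the two branches of $R(\rho)$.

### A.2 Deterministic upper bounds

Apply Lemma 2 with $\sigma=1$. Reading low at balance $\rho$ and in full at balance $1+\rho$ gives $T_i\le(1+\rho)c_{k_i}$, hence ratio $2+2\rho$. Reading only in full, at balance $1$, gives $T_i\le c_{k_i}/\rho$, hence ratio $2/\rho$.

For $\lambda=\max\{1+1/\rho,2+\rho\}$, read the initial top row $b$ in full. Then repeatedly advance the top row by one level.

By Lemma 1(a), unneeded losers are never read. A needed loser other than $b$ pays at most $\rho$ if $k_i=1$ and at most $1+\rho$ if $k_i=2$. It has slack at least $1$ in both cases.

If $b=w$, the winner pays $1$. Its own allowance covers this if it is needed. Otherwise some loser is needed, and that loser's slack covers it.

If $b\ne w$, then $b$ is needed and has slack at least $\lambda\rho-1\ge\rho$. If another loser is needed, the two slacks cover the winner's cost, which is at most $1+\rho$. If not, the run ends once $w$ reaches level $k_w$, and $w$ stays within its allowance.

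### A.3 Randomized upper bound with one initial rival

Suppose $S_0=\{b\}$. Then $w\in\{a_0,b\}$ and $L_w^{k_w}\ge L_{a_0}^0$, so no other row is needed. Assign the names $X,Y$ to $a_0,b$ uniformly at random, and follow a random schedule until a certificate appears.

- For $\rho<1/2$, use schedule 2 with probability $4\rho^2/(1-\rho+2\rho^2)$ and schedule 1 otherwise.
- For $\rho\ge1/2$, use schedule 2 with probability $R(1-\rho)$ and schedule 3 otherwise.

Both probabilities lie in $[0,1]$ on the stated ranges. Table 2 gives $\mathbb EA=R\rho$ and $\mathbb EB=R$ in both cases. With $T(i,0)=0$, the cost is at most $T(a_0,k_{a_0})+T(b,k_b)$, whose expectation is $R\cdot\mathrm{OPT}$.

### A.4 Several rivals and $\rho\ge1/2$

Let $|S_0|\ge2$ and $p=R(1-\rho)$. In this range, $p\le1$, $R\rho\ge1$, and $R\ge3/2$.

Always read the top row. If it is at level $1$ or is the leader, read it in full. Otherwise use the *mixed plan*: read it low with probability $p$ and in full with probability $1-p$, using an independent coin for each row.

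Since $R(1-\rho+\rho^2)=3/2$, the mixed plan reaches levels $1$ and $2$ at expected costs
$$p\rho+1-p=R\rho-\tfrac12\qquad\text{and}\qquad 1+p\rho=R-\tfrac12.$$
By Lemma 1, unneeded losers cost nothing, and each needed loser other than $a_0$ has slack at least $1/2$. If $a_0$ is a needed loser, its slack is nonnegative, because $1\le R\rho$. The winner's expected cost is at most $R-1/2$.

If $k_w=2$, all slacks are nonnegative. If $k_w=0$, then $w=a_0$ is always the leader and pays at most $1$. All rows of $S_0$ are needed, and two of them supply that amount.

Let $k_w=1$. The winner exceeds its allowance by at most $R-1/2-R\rho=p-1/2\le1/2$. A needed loser other than $a_0$ covers this. If no loser is needed, the winner's first read ends the run, at expected cost at most $R\rho$.

It remains to consider the case where $a_0$ is the only needed loser. If $a_0$ is initially on top, it is read in full, and again the winner's first read ends the run. Otherwise $w$ is initially on top and is the leader after its first read. Then $a_0$ follows the mixed plan and supplies slack $1/2$.

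### A.5 Several rivals and $\rho<1/2$

We prove that Algorithm 1 has ratio $1+r\le R$.

**Parameters.** We have $1/2\le r\le1$, $0\le u<1$, and
$$u+\delta=2s,\qquad 2d\ge1+\delta,\qquad \tfrac52\delta\le2d-1+s. \tag{3}$$
The identity follows directly from (1), as does $\delta/2\le s$.

If $r=R-1$, substitution gives $u=4\rho^2/(1-\rho+2\rho^2)$ and $d=1/2+\delta$. Both inequalities in (3) follow.

Otherwise $R>2$, which forces $\rho>1/3$. Then $r=1$, $s=\rho$, and $u=\rho/(1-\rho)>1/2$. Thus $\delta\le\rho/2$ and $\delta=\rho(1-2\rho)/(1-\rho)\le1-2\rho=2d-1$. Both inequalities again follow.

Consequently $s\le\rho\le d$ and $r\le2d$. From (2) and (3),
$$x_m\le1-u,\qquad y_m\le x_m/2,\qquad x_m>0\ \Longrightarrow\ m\rho<2. \tag{4}$$
The second claim uses $2(1+\delta-(m-1)s-d)-(1+\delta-ms)=1+\delta-2d-(m-2)s\le0$. The third uses $mr\rho<1+\delta\le2r$.

**The recorded run.** For the analysis, continue the recorded run after a successful probe, as though the winner's full read had been supplied free. This can only add cost, and it causes no further probes or coin tosses.

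The recorded run is now determined by the coin in step 2. By Lemma 1(c), that coin is tossed at most once, by $a_0$, and before any probe. Each row probes at most once.

**Lemma 5 (Cost of a probe).** Suppose row $a$ probes a list of length $m$ containing $j$ hard rows. If $a$ tossed the coin, take the list from the low outcome and average over both outcomes. Otherwise condition on the recorded run.

(i) The probe and the full read of $a$ together have expected cost at most $1+d$.

(ii) If $a=w$ and $k_w\le1$, the probability $P$ of paying for the full read of $a$ satisfies $\delta+P\le(m-j)s+jd$.

*Proof.* Write $x=x_m$ and $y=y_m$. By (4) and the distribution of $\tau$, the scan starts with probability $x$. It starts with permission to make a full read with probability $y$. Both events are independent of the scan order.

For (ii), every rival has $z_i<L_a^1$. Hence $P=1-x$ if $j=0$, $P=1-y$ if $j=1$, and $P=1$ if $j\ge2$. The claim follows from (2) in the first two cases and from $1+\delta\le2d$ in the third.

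For (i), assume $x>0$, since otherwise the cost is at most $1$. Then $m\rho<2$. Charge $\rho$ for every scanned entry, even if it is cached or a dummy. We show that the expected cost exceeds $1$ by at most
$$F=x\rho(m+1)/2+y.$$

- If $j=0$, the excess is at most $x(m\rho-1)\le xm\rho/2\le F$.
- If $j=1$, the hard row has mean position $(m+1)/2$. If its score exceeds $L_a^1$, the excess is at most $F$. Otherwise its full read replaces that of $a$, and the excess is at most $x\rho(m+1)/2+y\rho(m-1)/2\le F$.
- If $j\ge2$, the position of the first hard row and the gap to the second each have mean $(m+1)/(j+1)\le(m+1)/3$. The excess is at most $(x+y)\rho(m+1)/3+y$, which is at most $F$ because $y\le x/2$.

It remains to show $F\le d$. If $y>0$, then $x\le1-u$ gives
$$F\le\delta(m+1)/2+1+\delta-(m-1)s-d.$$
The right side is nonincreasing in $m$ because $\delta/2\le s$. At $m=2$ it equals $\frac52\delta+1-s-d$, which is at most $d$ by (3).

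If $y=0$, use $x+(m+1)s=1+\delta+s\le2d+\rho=d+r\le2r$. Then
$$F=\frac{x\cdot(m+1)s}{2r}\le\frac{r^2}{2r}=\frac r2\le d.\qquad∎$$

**Charging.** If $k_a=2$, charge all reads in the probe of $a$ to $a$. Charge every other read to the row that is read.

By Lemma 1(a), a loser can probe only if $k_i=2$. So the only probe charged to other rows is that of $w$ when $k_w\le1$. By the same lemma, its rivals are needed and its hard rivals have $k_i=2$. We obtain the following bounds.

- An unneeded loser is charged nothing.
- A loser with $k_i=1$ has expected charge at most $\max\{\rho,u+\delta\}=2s\le(1+r)\rho$. If it never tosses the coin, its slack is at least $s$.
- Any row with $k_i=2$ has expected charge at most $\rho+1+d=1+r$, by Lemma 5(i). If it never probes, its slack is at least $d\ge s$.

All losers thus have nonnegative slack, and the case $k_w=2$ is complete.

**The case $k_w=0$.** Here $w=a_0$ is always the leader, so no loser tosses the coin or probes. Every row of $S_0$ is needed and has slack at least $s$.

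If $w$ never probes, its expected charge is at most $u+\delta=2s$, which two rows of $S_0$ cover. Otherwise its expected charge is $\delta+P\le(m-j)s+jd$. Its rivals belong to $S_0$, its hard rivals have slack at least $d$, and $m\le|S_0|$. The rows of $S_0$ therefore cover this charge.

**The case $k_w=1$.** The winner's allowance is $\rho+s$. If it never probes, its expected charge is at most $2s\le\rho+s$.

Otherwise Lemma 5(ii) bounds its expected charge by $\rho+(m-j)s+jd$. If the list depends on another row's coin, use the outcome for which this bound is largest. Let $S$ be the set of rivals in that list. The winner's allowance pays for the term $\rho$ and for the dummy, if present. It suffices to show that each easy row of $S$ has slack at least $s$ and each hard row has slack at least $d$.

Take $i\in S$, with recorded level $h\in\{0,1\}$ at the probe. Since $w$ is then on top at level $1$, we have $U_i^h<U_w^1$. On either outcome of the coin, row $i$ can therefore be on top at level $h$ or deeper only after $w$ is exact. By Lemma 1(b), it is not the leader then.

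Hence $i$ never probes, which gives slack at least $d$ when $k_i=2$. This includes all hard rows. If $k_i=1$, Lemma 1(a) gives $h=0$, so $i$ never tosses the coin either and has slack at least $s$.

The total slack is nonnegative in every case. This completes the proof of Theorem 3. ∎

## B Many-level proofs

### B.1 Upper bounds

**Part (a).** At balance $2^{j+1}$, for each $j\in\mathbb Z$, read the deepest level of price at most $2^j$ if it is new. The reads due by that balance cost at most $\sum_{t\le j}2^t=2^{j+1}$, and $T_i\le4c_{i,k_i}$. Lemma 2 with $\sigma=1$ gives ratio $8$.

**Part (c).** Give each row an independent uniform shift $\xi_i\in[0,1)$ and the budgets $3^{j+\xi_i}$, $j\in\mathbb Z$. For each budget $b$, at balance $3b/2$ read the deepest level of price at most $b$ if it is new. The budgets up to $b$ sum to $3b/2$, so this is a valid list.

The least budget that is at least $c>0$ is distributed as $c\,3^\xi$ with $\xi$ uniform on $[0,1)$. Its mean is $2c/\ln3$. Hence
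$$\mathbb ET_i=\frac3{\ln3}\,c_{i,k_i}.$$
Let $G(t)$ be the sum of the winner's budgets due by balance $t$. For fixed $t>0$,
$$\mathbb EG(t)=\int_{-\infty}^{\log_3(2t/3)}3^v\,dv=\gamma t,\qquad\gamma=\frac2{3\ln3}<1.$$

By Lemma 2, the losers spend at most $Z+T_w/\sigma$ and the winner spends at most $T_w+G(\sigma Z)$. The variable $Z$ depends only on the losers' shifts, so it is independent of $G$. The expected cost is therefore at most
$$(1+\sigma\gamma)\,\mathbb EZ+(1+1/\sigma)\,\mathbb ET_w.$$
Taking $\sigma=\gamma^{-1/2}$ gives the ratio $(3/\ln3)(1+\sqrt\gamma)$.

### B.2 Efficient bids cannot grow far

**Lemma 6.** For each $0<\beta<4$ there is $M\ge1$ with the following property. If $A>0$ and $0=b_0<b_1<\dots<b_n$ satisfy
$$b_1+\dots+b_j\le\beta(b_{j-1}+A)\qquad(1\le j\le n),$$
then $b_n+A\le MA$.

*Proof.* Put $v_j=b_1+\dots+b_j-\beta A$. Then $b_j\le v_j+4A$ and
$$v_j\le\beta b_{j-1}\le4v_{j-1}+16A.$$
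If $v_n<A$, then $b_n+A\le6A$. Otherwise let $j_0$ be the first index with $v_{j_0}\ge A$. Then $v_{j_0}\le20A$, and $q_j=v_j/v_{j-1}\in(1,20]$ for $j>j_0$.

For $j\ge j_0+2$, the inequality $v_j\le\beta(v_{j-1}-v_{j-2})$ gives
$$q_j\le\beta(1-1/q_{j-1})\le(\beta/4)\,q_{j-1}.$$
Thus $n-j_0\le1+\ln20/\ln(4/\beta)$. Since $v_n\le20^{n-j_0+1}A$, the claim follows. ∎

### B.3 The lower bound of eight

Fix $0<\beta<4$ and take $M$ from Lemma 6. Choose $N$ and $\eta$ with
$$\sum_{n=2}^N\frac1n>2M(1+2M),\qquad \eta=2MN, \tag{5}$$
and an integer $K>2\beta(MN^2+\eta)$. Use $V=N+1$ rows and prices $c_{i,k}=k$. Suppose a deterministic policy has ratio $2\beta$.

**Instances.** The *favorite*, row $0$, starts at $[1,4]$ and has score $3.5$. The $N$ *challengers* start at $[0,3]$ and have score $0.5$. Each row has a threshold $t_i\in\{1,\dots,K\}$. A read below $t_i$ *fails* and repeats the initial interval. A read at level $t_i$ or deeper *resolves* the row and reveals its score.

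A certificate requires either a resolved favorite or $N$ resolved challengers. Thus
$$\mathrm{OPT}=\min\Big\{t_0,\ \sum_{i=1}^Nt_i\Big\}.$$
Let $p_i$ be the deepest failed level of row $i$, initially $0$. On this family, reads at levels at most $p_i$ and reads of resolved rows have known answers. We may assume the policy omits them.

**The adversary.** Let $n$ be the number of unresolved challengers, and put $A=\lceil N/n\rceil$. This value never decreases. Every read of the favorite fails.

When challenger $i$ is read at level $k$, put $t=\max\{p_i+1,A\}$. If $k\ge t$ and the spending on row $i$, including this read, is at least $\beta t$, resolve the row and fix $t_i=t$. Otherwise the read fails.

Let $Y$ be the sum of the thresholds fixed so far. By construction, the policy has spent at least $\beta Y$ on resolved challengers.

**Unresolved challengers are cheap to finish.** We claim that each unresolved challenger satisfies
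$$\max\{p_i+1,A\}\le MA. \tag{6}$$
This is immediate if $p_i<A$. Otherwise let $b_1<b_2<\cdots$ be its failed levels that are at least the current $A$, and put $b_0=0$.

When $b_j$ was read, the tentative threshold $t$ was at most $b_j$ and at most $b_{j-1}+A$. Because the read failed, $b_1+\dots+b_j<\beta t\le\beta(b_{j-1}+A)$. Lemma 6 gives $p_i+A\le MA$, which proves (6).

Summing (6) shows that the values $p_i+1$ of the unresolved challengers total at most $Mn\lceil N/n\rceil\le\eta$. It also shows that every fixed threshold is at most $MN$, so $Y\le MN^2$.

**A constraint at every read.** Consider the state just before a read, and assume inductively that all $p_i<K$. Complete the instance by setting $t_i=p_i+1$ for every unresolved row, including the favorite. This instance agrees with the history, so the policy makes the same next read on it. Its optimum is at most $\min\{p_0+1,\ Y+\eta\}$. Therefore
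$$\text{total spending, including the next read}\ \le\ 2\beta\min\{p_0+1,\ Y+\eta\}. \tag{7}$$
In particular, the next read has level below $K$. This maintains the induction and shows that all the adversary's replies are legal.

**The favorite cannot keep up.** Suppose the next read is of the favorite. Let $H$ be the spending on that row, including this read. Bounding the minimum in (7) by the average gives
$$H+\beta Y\le\beta(p_0+1)+\beta(Y+\eta),\qquad\text{so}\qquad H\le\beta(p_0+1+\eta).$$
The favorite's reads thus satisfy the hypothesis of Lemma 6 with $1+\eta$ in place of $A$. At all times,
$$p_0+1\le M(1+\eta).$$

The policy cannot stop while a challenger is unresolved. Each read either resolves a challenger or increases some $p_i$, which stays below $K$. The last challenger is therefore eventually resolved.

Just before that read, $Y\ge N\sum_{n=2}^N1/n$. On the other hand, (7) gives $\beta Y\le2\beta(p_0+1)$, so
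$$Y\le2M(1+2MN)\le2M(1+2M)N.$$
This contradicts (5). No deterministic policy has ratio $2\beta$. Since $\beta<4$ was arbitrary, Theorem 4(b) follows. ∎
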